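# Optimal Filters for the Fourier Expansion of the Generating Function of Bernoulli Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The action on a matrix of the generating function $q(\tau,w)$ of the Bernoulli polynomials can be computed from its Fourier expansion in $\tau$, at the cost of one shifted linear system per term. We ask how the first $n$ terms should be weighted, and we find the best geometric rate in two settings. In the first, the weights are real and independent of $\tau$, and the error is measured uniformly for $\delta\le\tau\le1-\delta$ and $|\arg(-w)|\le\phi<\pi/2$. The least error is then $\rho^{-n}$ up to powers of $n$, with $\rho$ explicit, and a convex combination of partial sums attains this rate. In the second, $\tau\in(0,1)$ is fixed, the weights are complex and bounded, and the error is measured over all real $w$. The supremum of the attainable exponents is then a complete elliptic integral, asymptotic to $\pi^2\tau/2$ as $\tau\to0$. We also obtain the best rate of filtering on $[\delta,1-\delta]$ for bounded analytic functions in a strip or a rhombus, and a two-sided estimate, for real $w$, of the residual of the acceleration scheme of Aceto and Gemignani.

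**Keywords** Convergence acceleration · Spectral filters · Faber polynomials · Matrix functions · Non-local boundary value problems

## 1 Introduction

This paper concerns the function
$$
q(\tau,w)=\frac{we^{\tau w}}{e^w-1},\qquad q(\tau,0)=1, \tag{1.1}
$$
whose Taylor coefficients in $w$ are $B_j(\tau)/j!$, where $B_j$ are the Bernoulli polynomials. If a real square matrix $A$ has no eigenvalue $2\pi ik$ with $k\in\mathbb Z\setminus\{0\}$, then $\mathbf u(\tau)=q(\tau,A)\mathbf f$ is the solution of the non-local boundary value problem [3]
$$
\mathbf u'=A\mathbf u\quad(0<\tau<1),\qquad \int_0^1\mathbf u(\tau)\,d\tau=\mathbf f. \tag{1.2}
$$
For $0<\tau<1$, the function $q$ is the limit of the Fourier sums
$$
S_j(\tau,w)=1+\sum_{1\le|k|\le j}\frac{w}{w-2\pi ik}\,e^{2\pi ik\tau}. \tag{1.3}
$$
Each pair of terms $\pm k$ costs one shifted linear system, whose solution serves for every $\tau$. The convergence is slow, because the periodic extension of $q(\cdot,w)$ has a jump.

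Boito, Eidelman and Gemignani [4] accelerated (1.3) by subtracting Bernoulli polynomials. Aceto and Gemignani [1] recognized this as the Lanczos representation [15]. Building on [13], they also proposed approximants $\mathcal G_{p,N,\ell}$ with $\ell$ rational corrections, which use $N+2\ell$ systems. Their error estimates are algebraic in $N$ and hold for fixed $w$. They leave open the estimate of the residual and the choice of the parameters.

All these methods solve the same systems. Apart from a polynomial term, they differ only in the weights given to the solutions. We therefore ask: *which weights are best, if the accuracy must not depend on the size of the eigenvalues of $A$?*

Real weights are known as *filters* in the literature on the Gibbs phenomenon. Away from a jump, Vandeven [21] and Tadmor and Tanner [18] proved subgeometric bounds for particular filters. Tanner [19] obtained a geometric bound for a filter that varies with the point, and Boyd [6] obtained one for the fixed Euler filter. Adcock, Hansen and Shadrin [2] proved a stability barrier for reconstruction on the whole interval. We know of no result that identifies the best geometric rate among all filters.

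Our answer has three parts.

- **Weights independent of $\tau$** (Theorem 2). Let $0<\delta<1/2$ and $0\le\phi<\pi/2$. On $\delta\le\tau\le1-\delta$, $|\arg(-w)|\le\phi$, the least uniform error of a filter with $n$ terms lies between $cn^{-4}\rho^{-n}$ and $Cn^2\rho^{-n}$, for an explicit $\rho=\rho(\delta,\phi)>1$. The upper bound is attained by explicit weights that decrease from $1$ to $0$. For $\phi=0$ and $\delta\to0$ we have $\log\rho\sim4L\delta$, where $L=0.6627\ldots$ is the Laplace limit constant. The exponent of the Euler filter is only quadratic in $\delta$.
- **Weights adapted to $\tau$** (Theorem 3). Fix $\tau\in(0,1)$ and measure the error over all real $w$. Bounded complex weights achieve $O(e^{-\lambda'n})$ for every $\lambda'$ smaller than
$$
\lambda(\tau)=\sqrt2\,\sin\pi\tau\int_{|\cos\pi\tau|}^1\frac{y\,dy}{(1+y)\sqrt{(1-y)(y^2-\cos^2\pi\tau)}}. \tag{1.4}
$$
No weights of subexponential size achieve a larger exponent than $\lambda(\tau)$.
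- **The scheme of [1]** (Corollary 1). For even $p$ and real $w$, with the error divided by $(1+|w|)^{p-1}$, its best rate is $(1+2\sin\pi\tau)^{-n}$, reached for $\ell\sim N\sin\pi\tau$. Unless $\tau=1/2$, its weights then grow exponentially.

A Lanczos correction of fixed order improves neither of the first two rates.

Several ingredients are classical. Cohen, Rodriguez Villegas and Zagier [7] accelerate alternating series of moments by Chebyshev polynomials, and at $\tau=1/2$ our weights are theirs. Faber polynomials are a standard source of asymptotically optimal semi-iterative methods [10]. For circular sectors they were computed in [8, 12], and the delayed means used below follow the lag averaging of [5]. The new points are a lower bound that makes a polynomial extremal problem equivalent to the approximation of $q$, the fact that the optimal filter rate is attained by convex means, and the solution of the problem with bounded weights.

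Section 2 encodes a weighted sum by a polynomial, and Section 3 bounds the error from both sides by a norm of that polynomial. Sections 4 and 5 solve the two extremal problems. Section 6 compares the rates, and Section 7 lists some remaining questions.

## 2 Linear Acceleration of Fourier Expansions

Throughout, $w=2\pi z$ and $\theta=2\pi\tau\in(0,2\pi)$. For an integer $p\ge1$ and $k\neq0$ we have
$$
\frac{z}{z-ik}=-\sum_{j=1}^{p-1}\Big(\frac z{ik}\Big)^j+c_k,\qquad c_k=\Big(\frac z{ik}\Big)^{p-1}\frac z{z-ik}. \tag{2.1}
$$
Since $B_j(\tau)w^j/j!=-\sum_{k\ne0}(z/ik)^je^{ik\theta}$ for $j\ge1$, this gives the Lanczos representation
$$
q(\tau,w)=\sum_{j=0}^{p-1}B_j(\tau)\frac{w^j}{j!}+\sum_{k\ne0}c_ke^{ik\theta}.
$$

Let $\mathcal P_n$ be the set of complex polynomials $Q(\zeta)=\sum_{j=0}^na_j\zeta^j$ with $Q(1)=1$. To $Q\in\mathcal P_n$ we attach the weights $\sigma_k=\sum_{j\ge k}a_j$ and $\sigma_{-k}=\overline{\sigma_k}$ for $k\ge0$. We define
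$$
\mathcal M_{p,Q}(\tau,w)=\sum_{j=0}^{p-1}B_j(\tau)\frac{w^j}{j!}+\sum_{1\le|k|\le n}\sigma_kc_ke^{ik\theta},\qquad E_{p,Q}=q-\mathcal M_{p,Q}, \tag{2.2}
$$
and we omit $p$ when $p=1$. Every choice of $\sigma_1,\dots,\sigma_n$ comes from exactly one $Q$. The condition $\sigma_{-k}=\overline{\sigma_k}$ makes the approximant real for real $w$.

We call $Q$ a *filter* if its coefficients are real. In that case $\mathcal M_Q=\sum_j a_jS_j$. Since $q(1-\tau,-w)=q(\tau,w)$, exchanging $k$ and $-k$ shows that a filter satisfies
$$
E_{p,Q}(1-\tau,-w)=E_{p,Q}(\tau,w). \tag{2.3}
$$
We measure the sensitivity to errors in the linear solves by
$$
\Lambda(Q)=\sum_j|a_j|,\qquad\text{so that}\qquad \max_k|\sigma_k|\le\Lambda(Q)\le2(n+1)\max_k|\sigma_k|.
$$

The error is governed by the two functions
$$
R_Q(\zeta)=\sum_{k\ge1}(1-\sigma_k)\zeta^k=\frac{\zeta Q(\zeta)}{1-\zeta},\qquad T_Q(\theta,v)=\sum_{k\ge1}(1-\sigma_k)\frac{v\,e^{ik\theta}}{k+v}.
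$$
Indeed, separating positive and negative frequencies gives
$$
E_Q(\tau,2\pi z)=T_Q(\theta,iz)+\overline{T_Q(\theta,i\bar z)}. \tag{2.4}
$$

**Lemma 1.** *Let $Q\in\mathcal P_n$ be divisible by $\zeta^N$, where $N\ge0$. If $|\alpha|<\pi/2$ and $\operatorname{Re}((v+N+1)e^{i\alpha})>0$, then*
$$
T_Q(\theta,v)=v\int_0^{\infty e^{i\alpha}}e^{-vt}R_Q(e^{i\theta-t})\,dt .
$$

*Proof.* Only indices $k>N$ occur, and for these the integral of $e^{-(k+v)t}$ along the ray is $1/(k+v)$. Termwise integration proves the identity with $e^{i\theta}$ replaced by $re^{i\theta}$, where $0<r<1$. Now let $r\to1$. The series $T_Q$ converges by Dirichlet's test, so Abel's theorem applies on the left. On the right, $|1-re^{i\theta-t}|$ is bounded below uniformly in $r$ and $t$, so dominated convergence applies. ∎

The scheme of [1] has the form (2.2). Take $p$ even, as in the experiments there, and put
$$
\kappa=2\sin\pi\tau,\qquad (Dc)_k=2c_k-c_{k-1}-c_{k+1}.
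$$
By construction [1, Section 4], the positive frequencies of $q-\mathcal G_{p,N,\ell}$ sum to $\kappa^{-2\ell}\sum_{k>N+\ell}(D^\ell c)_ke^{ik\theta}$. The negative frequencies are treated symmetrically. Collecting terms gives $\sum_{k\geq1}(1-\sigma_k)c_ke^{ik\theta}$, with weights that do not depend on the sequence $(c_k)$. To identify them, substitute $c_k=x^k$ and $\zeta=xe^{i\theta}$, and use $\kappa^2=-e^{-i\theta}(1-e^{i\theta})^2$. We find
$$
\mathcal G_{p,N,\ell}=\mathcal M_{p,Q},\qquad Q(\zeta)=\zeta^N\Big(\frac{\zeta-e^{i\theta}}{1-e^{i\theta}}\Big)^{2\ell}. \tag{2.5}
$$

## 3 Two-sided Error Estimate

Fix a nonempty compact set $J\subset(0,1)$ and an angle $0\le\phi<\pi/2$. For integers $N\ge0$ define
$$
\Omega_{N,\phi}=\{w:\ |\operatorname{Im}w|\le2\pi N+|\operatorname{Re}w|\tan\phi\}.
$$
Write $\Sigma_\phi=\Omega_{0,\phi}$ for the double sector and $\Sigma_\phi^-$ for its closed left half. Lemma 1 leads to the set
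$$
K=K(J,\phi)=\{0\}\cup\{\exp(2\pi i\tau-se^{i\alpha}):\ \tau\in J,\ |\alpha|\le\phi,\ s\ge0\}.
$$
It is a union of logarithmic spirals running from the unit circle to the origin. On such a spiral, the arc from $\zeta$ to $0$ has length $|\zeta|/\cos\alpha$. We write $\|\cdot\|_K$ for the maximum norm on $K$ and put $\eta=\operatorname{dist}(1,K)\in(0,1]$.

Pommerenke [16] proved that $\|P'\|_K\le en^2\|P\|_K/(2\operatorname{cap}K)$ for every continuum $K$ and every polynomial $P$ of degree at most $n$. Our set is a continuum of diameter at least $1$, so its capacity is at least $1/4$. Hence
$$
\|P'\|_K\le2en^2\|P\|_K. \tag{3.1}
$$

We begin with an explicit upper bound. It allows the first $N$ terms to keep the weight $1$, which makes the singularities of the error at $2\pi ik$, $|k|\le N$, removable.

**Lemma 2.** *For $n\ge1$, $Q\in\mathcal P_n$, $N\ge0$, $\tau\in J$ and $w\in\Omega_{N,\phi}$,*
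$$
|E_{\zeta^NQ}(\tau,w)|\le\frac{2(8n^2+N)}{\eta^2\cos\phi}\,\|Q\|_K .
$$

*Proof.* Let $v=iz$ or $v=i\bar z$, and put $v'=v+N$. Then $\operatorname{Re}v'\ge-|\operatorname{Im}v'|\tan\phi$, so $\operatorname{Re}(v'e^{i\alpha})\ge0$ for some $|\alpha|\le\phi$. Write $\zeta=e^{i\theta-t}$. Lemma 1 and an integration by parts give
$$
e^{-iN\theta}T_{\zeta^NQ}(\theta,v)=R_Q(e^{i\theta})-\int_0^{\infty e^{i\alpha}}e^{-v't}\big[\zeta R_Q'(\zeta)+NR_Q(\zeta)\big]dt .
$$
On the path we have $\zeta\in K$, $|e^{-v't}|\le1$ and $\int|\zeta||dt|\le1/\cos\phi$. Moreover $|R_Q|\le|\zeta|\|Q\|_K/\eta$, and (3.1) gives $|R_Q'|\le(1+2en^2)\|Q\|_K/\eta^2$. Since $2+2en^2\le8n^2$, the claim follows from (2.4). ∎

For $p>1$ the error may grow like $|w|^{p-1}$. For integers $m\ge p-1$ we therefore set
$$
\mathcal E_{p,m}(Q)=\sup_{\tau\in J,\ w\in\Sigma_\phi}\frac{|E_{p,Q}(\tau,w)|}{(1+|w|)^m}.
$$
In particular, $\mathcal E_{1,0}$ is the uniform error. The next result shows that cancellation can gain at most a power of $n$ over Lemma 2.

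**Theorem 1.** *Let $p\ge1$ and $m\ge p-1$. There is $C=C(J,\phi,p,m)$ such that, for all $n\ge1$ and $Q\in\mathcal P_n$,*
$$
C^{-1}n^{-2m-4}\|Q\|_K\le\mathcal E_{p,m}(Q)\le Cn^2\|Q\|_K .
$$

*Proof.* By (2.1), $E_Q-E_{p,Q}$ is a polynomial in $w$ of degree less than $p$. It is the Taylor polynomial of $E_Q$ at $0$, because $E_{p,Q}=O(w^p)$. Lemma 1 with $\alpha=0$ gives $|E_Q|\le2\|Q\|_K/\eta$ for $|z|\le1/2$. The upper bound now follows from Cauchy's estimates and Lemma 2.

For the lower bound, put
$$
P(\zeta)=(1-\zeta)^2R_Q'(\zeta)=Q(\zeta)+\zeta(1-\zeta)Q'(\zeta),\qquad M=\|P\|_K .
$$
Integrating $R_Q'$ from $0$ along a spiral gives $|R_Q(\zeta)|\le|\zeta|M/(\eta^2\cos\phi)$ on $K$. Hence $\|Q\|_K\le2M/(\eta^2\cos\phi)$, and it suffices to bound $M$.

Choose a spiral $\zeta(s)=\exp(i\theta-se^{i\alpha})$ of $K$ whose closure contains a point $\zeta_0$ with $|P(\zeta_0)|=M$. Let $h=1/(8e(n+1)^2)$, and take a subarc of length $2h$ that contains $\zeta_0$. By (3.1), $|P-P(\zeta_0)|\le M/2$ on this subarc. On its outer half we also have $|\zeta|\ge h\cos\phi$. Since $|\zeta'(s)|\le1$, both inequalities hold for $s$ in some interval $[s_0,s_0+h]\subset[0,\infty)$.

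Fix a nonnegative $\chi_0\in C_c^\infty(0,1)$ with integral $1$, and set
$$
\chi(s)=\frac1h\chi_0\Big(\frac{s-s_0}h\Big)\frac{(1-\zeta(s))^2}{\zeta(s)},\qquad \check\chi(x)=\int e^{ixs}\chi(s)\,ds .
$$
Then $\|\chi^{(j)}\|_{L^1}\le C_jh^{-1-j}$ for every $j\ge0$, so that
$$
|\check\chi(x)|\le C_jh^{-1}(1+h|x|)^{-j}. \tag{3.2}
$$

Now restrict the error to the line $z=xe^{-i\alpha}$, $x\in\mathbb R$, which lies in $\Sigma_\phi$. Apply Lemma 1 to the two terms of (2.4), with the angles $\alpha$ and $-\alpha$ respectively. This gives
$$
E_Q(\tau,2\pi xe^{-i\alpha})=ix\int_{\mathbb R}e^{-ixs}r(s)\,ds,\qquad
r(s)=\begin{cases}R_Q(\zeta(s)),&s>0,\\[2pt] -\overline{R_Q(\exp(i\theta+se^{-i\alpha}))},&s<0,\end{cases}
$$
where $r\in L^1(\mathbb R)$. Since $\chi$ vanishes near $0$, all moments of $\check\chi$ vanish. Thus $E_Q$ and $E_{p,Q}$ have the same integral against $\check\chi$, and Fourier inversion yields
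$$
\frac1{2\pi}\int_{\mathbb R}E_{p,Q}(\tau,2\pi xe^{-i\alpha})\check\chi(x)\,dx=\int r'\chi\,ds=-\frac{e^{i\alpha}}h\int P(\zeta(s))\,\chi_0\Big(\frac{s-s_0}h\Big)ds. \tag{3.3}
$$
The right side has modulus at least $M/2$. By (3.2) with $j=m+2$, the left side has modulus at most $Ch^{-m-2}\mathcal E_{p,m}(Q)$. Hence $M\le Cn^{2m+4}\mathcal E_{p,m}(Q)$. ∎

*Remark 1.* The lower bound does not rely on extremely large eigenvalues. Let $p=1$ and $m=0$. By Lemma 2 and (3.2) with $j$ large, the range $|x|>n^3$ contributes $o(M)$ to (3.3), uniformly in $Q$. For large $n$, the lower bound therefore still holds when the supremum is restricted to $|w|\le2\pi n^3$.

As a first application we estimate the residual of the scheme of [1].

**Corollary 1.** *Fix $\tau\in(0,1)$ and an even $p$. For $N,\ell\ge1$ put $n=N+2\ell$ and*
$$
\varepsilon_{N,\ell}=\frac{N^N(2\ell)^{2\ell}}{n^n(2\sin\pi\tau)^{2\ell}} .
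$$
*Then, with $C=C(\tau,p)$,*
$$
C^{-1}n^{-2p-2}\varepsilon_{N,\ell}\le\sup_{w\in\mathbb R}\frac{|q(\tau,w)-\mathcal G_{p,N,\ell}(\tau,w)|}{(1+|w|)^{p-1}}\le Cn^2\varepsilon_{N,\ell}.
$$
*Moreover $\varepsilon_{N,\ell}^{1/n}\ge(1+2\sin\pi\tau)^{-1}$, with equality in the limit $\ell/N\to\sin\pi\tau$. The polynomial (2.5) has $\Lambda(Q)=(\sin\pi\tau)^{-2\ell}$.*

*Proof.* Use Theorem 1 with $J=\{\tau\}$ and $\phi=0$, so that $K=e^{i\theta}[0,1]$. For (2.5) we have $|Q(xe^{i\theta})|=x^N((1-x)/\kappa)^{2\ell}$ on $[0,1]$. The maximum is $\varepsilon_{N,\ell}$, taken at $x=N/n$. The value at $x=1/(1+\kappa)$ is $(1+\kappa)^{-n}$, and $N/n\to1/(1+\kappa)$ when $2\ell/N\to\kappa$. The binomial theorem gives $\Lambda(Q)=(2/\kappa)^{2\ell}$. ∎

For $\tau\ne1/2$, bounded weights thus force $\ell$ to be bounded. The scheme then converges at most algebraically in this norm.

## 4 Optimal Acceleration on a Time Window

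In this section $J=[\delta,1-\delta]$ with $0<\delta<1/2$, and one polynomial $Q$ is used for all $\tau$. The approximant $\mathcal M_Q(\tau,A)\mathbf f$ is then a trigonometric polynomial in $\tau$. It can be tabulated by the FFT, and it satisfies the integral condition in (1.2) exactly.

The set $K$ is now the unit disc with a notch around the point $1$:
$$
K=\{0\}\cup\{e^{-x+iy}:\ x\ge0,\ \ 2\pi\delta-x\tan\phi\le|y|\le\pi\}.
$$
For $\phi=0$ it is a circular sector. Let $\Psi$ map $|\omega|>1$ conformally onto the exterior of $K$, with $\Psi(\infty)=\infty$ and $\Psi'(\infty)>0$, and let $\Phi=\Psi^{-1}$. By symmetry $\Phi(1)$ is real and positive, and we define
$$
\rho=\rho(\delta,\phi)=\Phi(1)>1 .
$$

We first compute $\Psi$. Put $\nu=1/2-\phi/\pi$ and $X=(\omega+\omega^{-1})/2$. As a function of $X$, $\log\Psi$ maps the upper half-plane onto a polygon, with $X=\infty$ going to $+\infty$. The other vertices are $i\pi$, $2\pi i\delta$ and $-2\pi\delta\cot\phi$, the last being at infinity if $\phi=0$. Their interior angles are $\pi/2$, $\pi(1+\nu)$ and $\phi$. Their preimages are $-1$, $\cos\beta$ and $1$, for some $\beta\in(0,\pi)$. The Schwarz–Christoffel formula, normalized by the behaviour at infinity, gives
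$$
\frac{d\log\Psi}{dX}=\frac1{\sqrt{X^2-1}}\Big(\frac{X-\cos\beta}{X-1}\Big)^\nu. \tag{4.1}
$$
The length of the vertical side gives the equation
$$
\int_\beta^\pi\Big(\frac{\cos\beta-\cos t}{1-\cos t}\Big)^\nu dt=\pi(1-2\delta). \tag{4.2}
$$
Its left side is strictly decreasing in $\beta$, so it determines $\beta$.

Put $y=1/\omega$, $G(y)=\omega\Psi'(\omega)/\Psi(\omega)$ and $\psi(y)=1/\Psi(\omega)$. From (4.1) and $\Psi(-1)=-1$ we get
$$
G(y)=\Big(\frac{1-2y\cos\beta+y^2}{(1-y)^2}\Big)^\nu,\qquad \psi(y)=y\exp\int_{-1}^y\frac{G(t)-1}t\,dt,\qquad \psi(1/\rho)=1. \tag{4.3}
$$

The Faber polynomial $F_n$ is the polynomial part of $\Phi^n$ at infinity. The standard generating function $\omega\Psi'(\omega)/(\Psi(\omega)-\zeta)=\sum_nF_n(\zeta)\omega^{-n}$ equals $G/(1-\zeta\psi)$. Writing $[y^n]$ for the coefficient of $y^n$, we obtain
$$
F_n(\zeta)=\sum_{j=0}^n\zeta^j\,[y^n]\big(G(y)\psi(y)^j\big). \tag{4.4}
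$$

**Lemma 3.** *All $n+1$ coefficients of $F_n$ are positive, and $Q_n=F_n/F_n(1)$ satisfies $\|Q_n\|_K\le9\rho^{-n}$. Every $Q\in\mathcal P_n$ satisfies $\|Q\|_K\ge\rho^{-n}$.*

*Proof.* By (4.3),
$$
\log G(y)=2\nu\sum_{k\ge1}\frac{1-\cos k\beta}{k}\,y^k .
$$
These coefficients are nonnegative, and the first is positive. Hence all Taylor coefficients of $G$ are positive. By (4.3), so are those of $\psi(y)/y$. The first claim follows from (4.4). In particular, $|Q_n|\le1$ on the unit disc.

If a Jordan domain has a boundary of total rotation $V$, then its Faber polynomials are bounded on it by $V/\pi$ [11, 14]. Here the circular arc contributes $2\pi-4\pi\delta$ to $V$, and the corners at its ends contribute $\pi\nu$ each. If $\phi>0$, the two spirals contribute $2\pi\delta$ each and the tip of the notch contributes $2\pi\nu$. If $\phi=0$, the origin contributes $|\pi-4\pi\delta|$. In both cases $V\le4\pi$, so $\|F_n\|_K\le4$.

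The maximum principle for $F_n-\Phi^n$ outside $K$ now gives $F_n(1)\ge\rho^n-5$. If $\rho^n>9$, then $\|Q_n\|_K\le4/(\rho^n-5)\le9\rho^{-n}$. Otherwise $\|Q_n\|_K\le1\le9\rho^{-n}$. The last claim is the maximum principle for $Q/\Phi^n$, evaluated at $1$. ∎

Write $Q_n=\sum_ja_{n,j}\zeta^j$ and define the *Faber means*
$$
\mathcal F_{N,n}=\mathcal M_{\zeta^NQ_n}=\sum_{j=0}^na_{n,j}S_{N+j},\qquad N\ge0 .
$$

**Theorem 2.** *Let $0<\delta<1/2$, $0\le\phi<\pi/2$ and $n\ge1$, and let $\rho$ be given by (4.2) and (4.3).*

*(i) The mean $\mathcal F_{N,n}$ is a convex combination of partial sums. For $\delta\le\tau\le1-\delta$ and $w\in\Omega_{N,\phi}$,*
$$
|q(\tau,w)-\mathcal F_{N,n}(\tau,w)|\le\frac{18(8n^2+N)}{\eta^2\cos\phi}\,\rho^{-n}. \tag{4.5}
$$

*(ii) Let $p\ge1$ and $m\ge p-1$. There is $c=c(\delta,\phi,p,m)>0$ such that every filter $Q\in\mathcal P_n$ satisfies*
$$
\sup_{\delta\le\tau\le1-\delta,\ w\in\Sigma^-_\phi}\frac{|q(\tau,w)-\mathcal M_{p,Q}(\tau,w)|}{(1+|w|)^m}\ge c\,n^{-2m-4}\rho^{-n}.
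$$
*For complex $Q\in\mathcal P_n$ the same holds with $\Sigma_\phi$ in place of $\Sigma_\phi^-$.*

*(iii) If $\phi=0$, then*
$$
\log\rho=2\operatorname{arsinh}\frac{\sinh2\delta\xi}{\cosh\xi},\qquad\text{where }\xi>0,\quad\tanh\xi\,\tanh2\delta\xi=2\delta. \tag{4.6}
$$
*In this case $\log\rho\sim4L\delta$ as $\delta\to0$, where $L=\xi_0/\cosh\xi_0$ and $\xi_0>0$ solves $\xi_0\tanh\xi_0=1$.*

*Proof.* Part (i) follows from Lemmas 2 and 3. Theorem 1 and Lemma 3 give (ii) on $\Sigma_\phi$. For a filter, (2.3) shows that the suprema over $\Sigma_\phi$ and $\Sigma_\phi^-$ agree.

For (iii) we have $\nu=1/2$. The residue of (4.1) at $X=1$ is $\sin(\beta/2)$, and the corresponding channel of the polygon has width $2\pi\delta$. Hence $\sin(\beta/2)=2\delta$. Put $Y^2=(X-\cos\beta)/(X+1)$. Integrating (4.1), with $|\Psi|=1$ at $X=\cos\beta$, gives the exterior map of the sector (cf. [8]) in the form
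$$
\Psi=\frac{1+Y}{1-Y}\Big(\frac{Y-2\delta}{Y+2\delta}\Big)^{2\delta},\qquad \frac{X-1}2=\frac{Y^2-4\delta^2}{1-Y^2}\qquad(X>1).
$$
With $Y=2\delta\coth\xi$, the equation $\Psi=1$ becomes $Y=\tanh2\delta\xi$. At this point
$$
\sinh^2\big(\tfrac12\log\rho\big)=\frac{X-1}2=\frac{\sinh^22\delta\xi}{\cosh^2\xi},
$$
which is (4.6). As $\delta\to0$, the increasing function $\tanh\xi\,\tanh(2\delta\xi)/(2\delta)$ tends to $\xi\tanh\xi$. Therefore $\xi\to\xi_0$, and the asymptotic formula follows. ∎

Part (ii) puts no restriction on the size or sign of the weights. On a window, then, the best rate is already attained with $\Lambda(Q)=1$.

*Remark 2.* Crouzeix and Palencia [9] proved that $\|g(A)\|_2\le(1+\sqrt2)\max_{W(A)}|g|$ for $g$ analytic near the numerical range $W(A)$. Suppose that $q(\tau,A)$ is defined and $W(A)\subset\Omega_{N,\phi}$. Then (4.5), multiplied by $1+\sqrt2$, bounds $\|q(\tau,A)-\mathcal F_{N,n}(\tau,A)\|_2$. The bound does not otherwise depend on the norm or the order of $A$. Every matrix satisfies the inclusion with $\phi=0$ once $4\pi N\ge\|A-A^*\|_2$.

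*Remark 3.* The weights can be computed without cancellation. Let $G=\sum g_ky^k$ and $\psi=\sum\psi_ky^k$. Then $g_0=1$, $\psi_1$ is given by (4.3), and
$$
kg_k=4\nu\sum_{j=1}^k\sin^2(j\beta/2)\,g_{k-j},\qquad (k-1)\psi_k=\sum_{j=1}^{k-1}g_j\psi_{k-j}.
$$
These recurrences and (4.4) involve only nonnegative terms.

The function $q$ is also a worst case for the Gibbs phenomenon in a natural class. Let $D_\phi$ be the open rhombus with diagonal $[0,1]$ and angles $\pi-2\phi$ at $0$ and $1$. For $\phi=0$ this means the strip $0<\operatorname{Re}s<1$. For $u$ bounded and analytic in $D_\phi$, let $\hat u_k$ be its Fourier coefficients on $(0,1)$, and put $u_Q(\tau)=\sum_{|k|\le n}\sigma_k\hat u_ke^{2\pi ik\tau}$.

**Corollary 2.** *Let $\delta$ and $\phi$ be as in Theorem 2. Let $\mathcal W(Q)$ be the supremum of $|u(\tau)-u_Q(\tau)|$ over $\delta\le\tau\le1-\delta$ and over all analytic $u$ with $|u|\le1$ in $D_\phi$. Then*
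$$
\mathcal W(Q_n)\le\frac{18\,\rho^{-n}}{\pi\eta\cos\phi},
$$
*while every $Q\in\mathcal P_n$ satisfies $\mathcal W(Q)\ge c(\delta,\phi)\,n^{-6}\rho^{-n}$.*

*Proof.* By dilation about $1/2$ and a passage to the limit, we may assume that $u$ is continuous up to the boundary. For $k>0$, move the integral defining $\hat u_k$ to the lower half $\partial_-$ of the boundary. Abel summation, as in Lemma 1, shows that the positive frequencies contribute
$$
\int_{\partial_-}u(s)R_Q(e^{2\pi i(\tau-s)})\,ds
$$
to the error. The argument of $R_Q$ runs along two spirals of $K$, with $\alpha=\pm\phi$. The integral is therefore at most $\|Q\|_K/(\pi\eta\cos\phi)$ in modulus. The negative frequencies obey the same bound, and Lemma 3 gives the first inequality.

For $w\in\Sigma^-_\phi$ and $s\in D_\phi$ we have $\operatorname{Re}(sw)\le0$, so $|q(s,w)|\le C(1+|w|)$. The identity $q(1-s,-w)=q(s,w)$ extends this bound to $\Sigma_\phi$. The second inequality is now Theorem 2(ii) with $p=m=1$. ∎

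## 5 Optimal Stable Acceleration at a Single Time

We now let the weights depend on $\tau$, as they do in [1]. Thus $J=\{\tau\}$, and we take $\phi=0$, so that $K=e^{i\theta}[0,1]$. In the variable $x=e^{-i\theta}\zeta$, we need a polynomial that equals $1$ at $x_0=e^{-i\theta}$, is small on $[0,1]$, and is not large on the unit circle. The following function plays the role of $\log|\Phi|$ for this constrained problem.

**Lemma 4.** *Let $0<\tau<1/2$ and $\Gamma=\{e^{it}:\theta\le|t|\le\pi\}$. There is a continuous subharmonic function $U_\tau$ on $\mathbb C$, harmonic off $[0,1]\cup\Gamma$, such that $U_\tau(x)-\log|x|$ is bounded near infinity and*
$$
U_\tau=-\lambda(\tau)\ \text{ on }[0,1],\qquad U_\tau=0\ \text{ on }\Gamma,\qquad U_\tau<0\ \text{ on }\{|x|=1\}\setminus\Gamma .
$$

*Proof.* Put $b=\sin\pi\tau$ and $c=\cos\pi\tau$. The map $x\mapsto b(1+x)/(1-x)$ sends $\Gamma$ onto $[-ic,ic]$. Hence
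$$
y(x)=\sqrt{c^2+b^2\Big(\frac{1+x}{1-x}\Big)^2},\qquad y(0)=1,
$$
maps the complement of $\Gamma$ in the sphere conformally onto the complement of $[-c,c]$. It sends $[0,1]$ to $[1,\infty]$, the point $\infty$ to $-1$, and the endpoints of $\Gamma$ to $0$. The rest of the unit circle goes to the imaginary axis. The two boundary values of $y$ at a point of $\Gamma$ are opposite.

On $\mathbb C\setminus([-c,c]\cup[1,\infty))$ define
$$
H(y)=-\frac{\sqrt2\,b\,y}{(1+y)\sqrt{1-y}\,\sqrt{y^2-c^2}},\qquad U_\tau(x)=\operatorname{Re}\int_c^{y(x)}H(y)\,dy .
$$
Here $\sqrt{1-y}$ is the principal root and $\sqrt{y^2-c^2}\sim y$ at infinity. The residue of $H$ at $-1$ is $-1$, and its boundary values on both cuts are purely imaginary. Its singularities at $\pm c$ and $1$ are integrable, and $H=O(|y|^{-3/2})$ at infinity.

It follows that $U_\tau$ is single valued and continuous, has the required growth, and is constant on each cut. The constants are $0$ on $\Gamma$ and $\int_c^1H\,dy=-\lambda(\tau)$ on $[0,1]$.

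For $y=ir$ with $r>0$, the argument of $-H$ is $-\frac12\arctan r$. Therefore $dU_\tau/dr=\operatorname{Re}(iH)<0$. Together with symmetry in the real axis, this shows that $U_\tau<0$ on the circle outside $\Gamma$.

It remains to prove subharmonicity. The minimum principle gives $U_\tau\ge-\lambda(\tau)$ everywhere, so the sub-mean inequality holds at the points of $[0,1]$. At a point $t\in(-c,c)$ of the $y$-plane, the normal derivative pointing away from the cut is
$$
-\frac{\sqrt2\,b\,t}{(1+t)\sqrt{1-t}\,\sqrt{c^2-t^2}} .
$$
Consider a point of $\Gamma$ with boundary values $\pm t$, where $0<t<c$. The modulus $|y'(x)|$ is the same on both sides. The sum of the two normal derivatives of $U_\tau$ is thus a positive multiple of $(1-t)^{-1/2}-(1+t)^{-1/2}>0$. Hence $U_\tau$ is subharmonic across $\Gamma$, except possibly at $-1$ and at the two endpoints. These three points are removable, because $U_\tau$ is continuous. ∎

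**Theorem 3.** *Fix $\tau\in(0,1)$, and let $\lambda(\tau)$ be given by (1.4).*

*(i) For every $\lambda'<\lambda(\tau)$ there are a constant $C$ and polynomials $P_n\in\mathcal P_n$ such that, for all $n\geq 1$,*
$$
\Lambda(P_n)\le C,\qquad \sup_{w\in\mathbb R}|q(\tau,w)-\mathcal M_{P_n}(\tau,w)|\le Ce^{-\lambda'n}.
$$

*(ii) If $P_n\in\mathcal P_n$ and $\log\Lambda(P_n)=o(n)$, then for all fixed $p\ge1$ and $m\ge p-1$,*
$$
\liminf_{n\to\infty}\Big(\sup_{w\in\mathbb R}\frac{|q(\tau,w)-\mathcal M_{p,P_n}(\tau,w)|}{(1+|w|)^m}\Big)^{1/n}\ge e^{-\lambda(\tau)} .
$$

*(iii) We have $\lambda(1/2)=\log(3+2\sqrt2)$, and $\lambda(\tau)\sim\pi^2\tau/2$ as $\tau\to0$.*

*Proof.* At $\tau=1/2$ the integral in (1.4) is elementary. As $\tau\to0$ it tends to $\pi/(2\sqrt2)$, because $\int_c^1((1-y)(y-c))^{-1/2}dy=\pi$. This proves (iii).

By Theorem 1, it suffices to prove (i) and (ii) with the errors replaced by $\|P_n\|_K$. Conjugating the coefficients exchanges $\tau$ and $1-\tau$, so we may assume $\tau\le1/2$.

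If $\tau=1/2$, then $K=[-1,0]$. The minimum of $\|\cdot\|_K$ on $\mathcal P_n$ is attained by the Chebyshev polynomial of that interval, normalized at $1$, as in [7]. The minimum is asymptotic to $2(3+2\sqrt2)^{-n}$. The zeros are negative, so the coefficients are positive and $\Lambda=1$. Both claims follow, and from now on $\tau<1/2$.

*Proof of (ii).* Take $\tau<\tau'<1/2$. Then $U_{\tau'}(x_0)<0$ by Lemma 4. The function $\log|P_n(e^{i\theta}x)|-nU_{\tau'}(x)$ is subharmonic off the two cuts of $U_{\tau'}$ and is bounded above near infinity. The maximum principle at $x_0$ gives
$$
n|U_{\tau'}(x_0)|\le\max\big\{\log\|P_n\|_K+n\lambda(\tau'),\ \log\Lambda(P_n)\big\}.
$$
For large $n$ the second entry is smaller than the left side. Hence $\|P_n\|_K\ge e^{-n\lambda(\tau')}$ for large $n$. Since $\lambda$ is continuous, letting $\tau'\to\tau$ proves (ii).

*Proof of (i).* By Lemma 4 and the Riesz representation theorem,
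$$
U_\tau(x)=\gamma+\int\log|x-t|\,d\mu(t)
$$
for a constant $\gamma$ and a probability measure $\mu$ on $[0,1]\cup\Gamma$. Choose polynomials of degree $j$ with leading coefficient $e^{j\gamma}$ and zeros in this set, whose normalized zero counting measures tend weakly to $\mu$. Fix $\epsilon>0$, multiply them by $((1+x/x_0)/2)^{\lceil\epsilon j\rceil}$, and call the products $f_j$. Put
$$
\widetilde U(x)=U_\tau(x)+\epsilon\log\Big|\frac{1+x/x_0}2\Big| .
$$
Then $j^{-1}\log|f_j|\to\widetilde U$ off $[0,1]\cup\Gamma$. The principle of descent [17, Theorem I.6.8] gives
$$
\limsup_j\,j^{-1}\log|f_j(t_j)|\le\widetilde U(t)\qquad\text{whenever }t_j\to t, \tag{5.1}
$$
and this also holds along subsequences. On $[0,1]$ we have $\widetilde U\le-\lambda(\tau)$. On the unit circle $\widetilde U$ is negative except at $x_0$, where it is continuous and vanishes.

Let $x_j$ maximize $|f_j|$ on the unit circle. The point $x_0$ is a limit of points of the circle outside $\Gamma$, so $\liminf j^{-1}\log|f_j(x_j)|\ge0$. By (5.1), this forces $x_j\to x_0$. Now set
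$$
\Pi_j(\zeta)=\frac{1+\zeta}2\,\frac{f_j(x_j\zeta)}{f_j(x_j)} .
$$
Then $\Pi_j(1)=1$, $|\Pi_j(e^{it})|\le|\cos(t/2)|$ and $\deg\Pi_j\sim(1+\epsilon)j$. The segments $x_jK$ converge to $[0,1]$, so (5.1) gives $\limsup j^{-1}\log\|\Pi_j\|_K\le-\lambda(\tau)$.

Taking $\epsilon$ small and then $j$ large, we obtain one such polynomial $\Pi$, of some degree $d$, with $\|\Pi\|_K\le e^{-\lambda'd}$. Put $P_n=\Pi^r$ with $r=\lfloor n/d\rfloor$. Then $P_n\in\mathcal P_n$ and $\|P_n\|_K\le Ce^{-\lambda'n}$.

Finally we bound $\Lambda(\Pi^r)$ for $r\ge1$, by an argument familiar from the maximum-norm stability of difference schemes (cf. [20]). Since $|\Pi(e^{it})|$ is maximal at $t=0$, the number $\vartheta=\Pi'(1)$ is real. The function $g(t)=e^{-i\vartheta t}\Pi(e^{it})$ has $g'(0)=0$. Hence $|g'(t)|\le C|t|$ and $|g(t)|\le e^{-t^2/8}$ on $[-\pi,\pi]$. If $\Pi^r=\sum a_k\zeta^k$, Parseval's identity gives
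$$
\sum_k\big(r+(k-r\vartheta)^2\big)|a_k|^2=\frac1{2\pi}\int_{-\pi}^\pi\big(r|g^r|^2+|(g^r)'|^2\big)dt\le Cr^{1/2}.
$$
Also $\sum_k(r+(k-r\vartheta)^2)^{-1}\le Cr^{-1/2}$. The Cauchy–Schwarz inequality now yields $\sum_k|a_k|\le C$. ∎

## 6 Numerical Comparisons

Table 1 lists the asymptotic factor by which one more linear system reduces the error for real $w$. The entries are evaluations of the formulas above and do not come from matrix computations.

| $\delta$ or $\tau$ | $1/12$ | $1/6$ | $1/4$ | $1/3$ |
|---|---|---|---|---|
| Euler filter on $[\delta,1-\delta]$ | 1.04 | 1.15 | 1.41 | 2.00 |
| Faber means on $[\delta,1-\delta]$: $\rho(\delta,0)$ | 1.25 | 1.57 | 2.00 | 2.62 |
| Scheme of [1] at $\tau$, best $\ell$, unbounded weights | 1.52 | 2.00 | 2.41 | 2.73 |
| Supremum for bounded weights at $\tau$: $e^{\lambda(\tau)}$ | 1.50 | 2.22 | 3.17 | 4.27 |

*Table 1: Convergence factors for $\phi=0$, rounded to two decimals.*

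### 6.1 The Faber means compared to the Euler filter

The Euler filter corresponds to $Q=((1+\zeta)/2)^n$. On the circular sector, $\|Q\|_K=\max\{\cos\pi\delta,1/2\}^n$, in agreement with [6]. As $\delta\to0$ its exponent is asymptotic to $\pi^2\delta^2/2$, whereas the optimal exponent is asymptotic to $4L\delta\approx2.65\,\delta$. For $\delta=1/12$, the Euler filter asymptotically needs more than six times as many linear systems for the same accuracy.

### 6.2 The optimal weights compared to the rational corrections

Take $\tau=1/12$, $N=100$ and $\ell=2,3,4$. The quantities $\varepsilon_{N,\ell}$ of Corollary 1 are
$$
6.0\cdot10^{-7},\qquad5.0\cdot10^{-9},\qquad8.0\cdot10^{-11}.
$$
The errors reported in [1, Table 2] for the heat equation follow the same pattern:
$$
8.1\cdot10^{-6},\qquad6.4\cdot10^{-8},\qquad5.6\cdot10^{-10}.
$$
With the best choice of $\ell$, the quantity $\Lambda$ grows by the factors $1.59$, $1.41$, $1.23$ and $1.10$ per linear system at the four times of Table 1. Bounded weights give almost the same rate at $\tau=1/12$ and a better one at the other three times.

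## 7 Conclusions and Future Work

Up to powers of $n$, the error of a weighted Fourier sum for $q(\tau,w)$ on a double sector equals the norm of one polynomial on a set of spirals. This gives the best filter rate on a symmetric time window for sectorial spectra, attained by explicit convex means. It also gives the best stable rate at a single time for real spectra. For real spectra and times near an endpoint, adapting bounded weights to $\tau$ increases the exponent by the limiting factor $\pi^2/(8L)\approx1.86$.

We have not determined the exact power of $n$ in Theorem 2. The lower bound in Theorem 3 uses both halves of the real axis, so a larger stable exponent may be possible for negative semidefinite matrices. The weights in that theorem come from a limiting argument, and a formula as simple as (4.4) would be useful in practice. Finally, our lower bounds concern the first $n$ Fourier shifts and do not apply to rational approximants with other poles.
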